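# ON THE PRIMAL CONVERGENCE OF EXPONENTIAL AND RELATED METHODS OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

$\boxed{\mathbf{1.}}$ We study the convex program

$$\min_{x\in X} f(x),\qquad X=\{x\in Q:\ g(x)\le 0\}. \tag{1}$$

The functions $f,g^1,\dots,g^m$ are finite and convex on the Euclidean space $E_n$, and $Q$ is a closed convex polyhedron, possibly $E_n$ itself. Let $X_*$ be the solution set and $L(x,p)=f(x)+\sum p^ig^i(x)$. A pair $(x,p)$ is a Kuhn–Tucker point if $x\in X$, $p\ge0$, $p^ig^i(x)=0$ for all $i$, and $x$ minimizes $L(\cdot,p)$ on $Q$.

Following Golikov and Evtušenko [1], we put $H(x,p)=f(x)+\sum\varphi(g^i(x),p^i)$. Starting from a vector $p_0>0$, we compute

$$x_s\in\operatorname*{Arg\,min}_{x\in Q}H(x,p_{s-1}),\qquad p^i_s=\varphi_g(g^i(x_s),p^i_{s-1}),\qquad s=1,2,\dots \tag{2}$$

The function $\varphi$ is subject to the following condition.

$\mathbf B_1$. For $g<\beta$, where $0<\beta\le\infty$, we have $\varphi(g,p)=\psi(g)+p\chi(g)$; for $g\ge\beta$ we set $\varphi=+\infty$. The function $\psi$ is convex, continuously differentiable and zero for $g\le0$. The function $\chi$ is twice continuously differentiable, with $\chi'>0$, $\chi''>0$ and $\chi'(0)=1$. If $\beta<\infty$, then $\chi(g)\to\infty$ as $g\to\beta$.

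This class is closed under passage to $\varphi(\tau g,p)/\tau$ with $\tau>0$, so a fixed penalty parameter need not be displayed. We write

$$\theta=\chi',\qquad a=\sup\{g<\beta:\ \psi'(g)=0\}.$$

The choice $\psi=0$, for which $a=\beta$, gives the exponential method of multipliers ($\chi=e^g$), Polyak's modified barrier method ($\chi=-\ln(1-g)$) and other nonlinear rescaling methods. The functions $\varphi^4$ and $\varphi^5$ (with $h=1$) of [1] contain an external penalty $\psi$ and have $a=0$. Within the class $\mathbf B_1$, condition $\mathbf A_2$ of [1] says exactly that $a=0$.

Under $\mathbf A_2$, the limit points of (2) are asserted in [1] to be Kuhn–Tucker points. For convex problems and a closely related class of methods this was proved in [2]; see also [3, Chapter 5].

For $\psi=0$ the argument breaks down, because a small multiplier hardly reacts to a violated constraint. Tseng and Bertsekas [4] proved that in the exponential method the multipliers converge and the limit points of the *averages* of the $x_s$ are optimal. Results on averages for other methods are in [6]–[8], and recent variants with a proximal term in $x$ are in [9]. The results known to us on the points $x_s$ themselves assume second-order conditions [5], a unique minimizer of the limiting Lagrangian, or linear data. In the linear case Powell [10] showed that the modified barrier method converges to the Chebyshev center of $X_*$. To our knowledge it has not been settled whether averaging can be dispensed with in general.

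We show that it cannot. On one infinitely differentiable problem in the plane, every method of the class that violates $\mathbf A_2$ has an infeasible limit point, whatever the initial multipliers. For analytic problems with Slater's condition, on the other hand, every bounded run of every method of the class has only optimal limit points, and the limiting values of the constraints do not depend on the method. We also find how fast the penalty parameter of the exponential method must grow to exclude infeasible limit points.

$\boxed{\mathbf{2.}}$ Two conditions on the problem will be used.

$\mathbf B_2$. There is a point $\tilde x\in Q$ with $g(\tilde x)<0$.

$\mathbf B_3$. Each of the functions $f,g^1,\dots,g^m$, if constant on a segment of positive length, is constant on the line through that segment.

Condition $\mathbf B_3$ is a weak form of Rockafellar's faithful convexity [11]. It holds for real-analytic convex functions, in particular for convex polynomials and for logarithms of sums of exponentials. It also holds for $G(Ax)+c^\top x$ with $G$ strictly convex.

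We call a run of (2) *bounded* if all the $x_s$ exist and form a bounded sequence. If $Q$ is bounded and $\mathbf B_2$ holds, every run is bounded.

**Theorem 1.** *There is a convex function $f\in C^\infty(E_2)$ such that the problem*

$$\min f(y,z),\qquad y\le0,\quad z\le0\qquad(Q=E_2) \tag{3}$$

*has the unique Kuhn–Tucker point $x_*=0$, $p_*=0$, and the following holds. For every $\varphi$ satisfying $\mathbf B_1$ and every $p_0>0$, the run $x_s=(y_s,z_s)$ is bounded, has $x_*$ among its limit points, and satisfies*

$$\limsup_{s\to\infty}z_s\ge\min(a,1).$$

*A method of the class $\mathbf B_1$ has only Kuhn–Tucker limit points, in all bounded runs on convex problems satisfying $\mathbf B_2$, if and only if $a=0$.*

**Theorem 2.** *Let $\mathbf B_1$–$\mathbf B_3$ hold, and let the run be bounded. Then $p_s$ is bounded, every limit point of $(x_s,p_s)$ is a Kuhn–Tucker point, and $g(x_s)$ converges. Among the vectors $g(x)$, $x\in X_*$, its limit is the unique one whose components, arranged in nonincreasing order, form the lexicographically smallest sequence. If there is no line on which $f$ and all the $g^i$ are constant, then $x_s$ converges to a solution that depends on neither $\varphi$ nor $p_0$.*

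Neither strict complementarity nor uniqueness of the solution or the multipliers is assumed. The same lexicographic center is the limit of the exponential *penalty* trajectory, in which the multipliers are not updated; see [12] for linear data and [13] for analytic data.

**Theorem 3.** *Let step $s$ of (2) use $\varphi=p\,e^{\tau_sg}/\tau_s$, where $\tau_s\ge\tau>0$ is a prescribed sequence, and put $t_s=\tau_1+\dots+\tau_s$.*

*a) If $\tau_s/t_{s-1}\to\infty$, then in every bounded run on a problem satisfying $\mathbf B_2$, all limit points of $(x_s,p_s)$ are Kuhn–Tucker points.*

*b) Otherwise, for each $p_0>0$ there is a convex $f\in C^\infty(E_2)$ for which (3) is solvable, the run is bounded, and $x_s$ has an infeasible limit point.*

Thus multiplying the penalty parameter by a fixed factor at each step is not enough.

$\boxed{\mathbf{3.}}$ We begin with standard facts (cf. [2], [3]).

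**Lemma 1.** *Let $\mathbf B_1$ and $\mathbf B_2$ hold, and let the run be bounded. Then $x_s$ minimizes $L(\cdot,p_s)$ on $Q$, the sequence $p_s$ is positive and bounded, and $p_s-p_{s-1}\to0$. At every limit point $(x,p)$ of $(x_s,p_s)$, the point $x$ minimizes $L(\cdot,p)$ on $Q$, and*

$$p^ig^i(x)=0,\qquad g^i(x)\le a\qquad(1\le i\le m).$$

**Proof.** Positivity of $p_s$ is clear. The convex functions $H(\cdot,p_{s-1})$ and $L(\cdot,p_s)$ have the same directional derivatives at $x_s$. This proves the first assertion, which passes to the limit.

The increment

$$\Delta^i_s=p^i_s-p^i_{s-1}=\psi'(g^i(x_s))+p^i_{s-1}\bigl(\theta(g^i(x_s))-1\bigr) \tag{4}$$

has the sign of $g^i(x_s)$. For $d_s=L(x_s,p_s)$ and $s\ge2$ we therefore have

$$d_s-d_{s-1}\ge\sum_i g^i(x_s)\Delta^i_s\ge0,\qquad d_s\le f(\tilde x)+\sum_ip^i_sg^i(\tilde x).$$

Hence $p_s$ and $d_s$ are bounded, and $g^i(x_s)\Delta_s^i\to0$.

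Take a subsequence on which $g^i(x_s)\to\gamma$ and $p^i_{s-1}\to\pi$. If $\gamma=0$, then $\Delta^i_s\to0$ by (4). If $\gamma\neq0$, then $\Delta_s^i\to0$ because the product tends to zero. For $\gamma<0$, formula (4) now gives $\pi=0$. For $0<\gamma'<\gamma$ it gives $\psi'(\gamma')+\pi(\theta(\gamma')-1)\le0$, whence $\pi=0$ and $\gamma\le a$. ∎

In particular, for $a=0$ all limit points are Kuhn–Tucker points. The last assertion of Theorem 1 thus follows from the preceding ones.

$\boxed{\mathbf{4.}}$ Our example is a flat perturbation of a function with a segment of minimizers. Perturbations of this kind were used in [14] to construct ill-behaved central paths; for other smooth convex counterexamples see [15].

Put $\omega(t)=t^2e^{-1/t}$ for $t>0$ and $\omega(t)=0$ for $t\le0$. This function is smooth and convex, and $\omega'(t)=(2t+1)e^{-1/t}$ is strictly increasing for $t>0$. For $b\in\{0,1\}$ let

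$$\kappa(z)=\omega(-z-b)+\omega(z-1),$$

so that $\kappa$ vanishes exactly on $[-b,1]$. Fix a smooth convex function $\zeta$ with $\zeta(t)=0$ for $t\le-1$ and $\zeta(t)=t$ for $t\ge1$. Then $\zeta\ge0$ and $0\le\zeta'\le1$. Define

$$f(y,z)=\frac{y^2}2+\kappa(z)+\sum_kh_k\zeta(\Lambda_k),\qquad \Lambda_k=3-z-\frac{(y+\varepsilon_k)^2}{\delta_k^2}-\frac{\kappa(z)}{h_k}. \tag{5}$$

We call the set $|y+\varepsilon_k|\le3\delta_k$ the $k$th *strip*.

**Lemma 2.** *Let the strips be disjoint and lie in the half-plane $y<0$. Suppose that $0<\delta_k\le1$, that $0<h_k\le\min(1/20,\delta_k^2/2)$, and that $\sum_k(h_k\delta_k^{-2j}+h_k^{1/2})<\infty$ for every $j$. Then $f$ is convex and infinitely differentiable. The $k$th term of the sum vanishes outside the $k$th strip and outside $-2<z<4$. In that strip*

$$|f_y-y|\le6h_k/\delta_k,\qquad f_z=\kappa'(z)\bigl(1-\zeta'(\Lambda_k)\bigr)-h_k\zeta'(\Lambda_k). \tag{6}$$

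*In particular,*

$$f_z=-h_k\quad\text{if } |y+\varepsilon_k|\le\delta_k,\ \ 0\le z\le1. \tag{7}$$

**Proof.** We omit the index $k$. For $z\le-2$ we have $\kappa(z)\ge(z+1)^2/e\ge h(4-z)$. So $\Lambda>-1$ implies $-2<z<4$, $|y+\varepsilon|<3\delta$ and $\kappa(z)<6h$. Differentiation gives (6). In the region of (7) we have $\Lambda\ge1$, which proves (7).

For all $j\geq1$ and $0<\eta<1$, the bound $|\kappa^{(j)}|\le C_{j,\eta}\kappa^{1-\eta}$ holds on $[-2,4]$. Hence, where $\Lambda>-1$, the derivatives of $\Lambda$ of orders $1,\dots,j$ are $O(\delta^{-2}+h^{-1/(2j)})$. By the chain rule, the $C^j$ norm of $h\zeta(\Lambda)$ is at most $C_j(h\delta^{-2j}+h^{1/2})$. The series in (5) therefore converges uniformly with all derivatives.

The function $M(A,B)=A+h\zeta((B-A)/h)$ is convex and nondecreasing in each argument. We have

$$\frac{y^2}2+\kappa(z)+h\zeta(\Lambda)=\Bigl(\frac12-\frac h{\delta^2}\Bigr)y^2+M(A,B),$$

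where $A=\kappa(z)+hy^2/\delta^2$ is convex and $B=h(3-z)-h(2\varepsilon y+\varepsilon^2)/\delta^2$ is affine. So (5) with just one term of the sum is convex. Since the strips are disjoint and convexity is a local property, all partial sums are convex, and so is $f$. ∎

**Proof of Theorem 1.** Take

$$b=0,\qquad \varepsilon_k=2^{-k},\qquad \delta_k=\varepsilon_k^{7/4},\qquad h_k=\exp(-\varepsilon_k^{-1/3}),\qquad k\ge k_0.$$

Choose $k_0$ so large that Lemma 2 applies, the strips lie in $-1/2\le y<0$, and $|f_y-y|\le y^4$ in each of them. The function $f$ is nonnegative and vanishes exactly on $\{0\}\times[0,1]$. Hence $x_*=0$, $p_*=0$ is the only Kuhn–Tucker point.

Write $p_s=(u_s,v_s)$. The function $H(\cdot,p_{s-1})$ is strictly convex, and $f$ grows superlinearly. So $x_s$ exists, is unique, and satisfies

$$f_y(x_s)=-u_s,\qquad f_z(x_s)=-v_s. \tag{8}$$

*The first coordinate.* Since $f_y=y$ for $y\ge0$, we have $y_s<0$. Thus $u_s=u_{s-1}\theta(y_s)$, and $|y_s|/2\le u_s\le2|y_s|$. It follows that $u_s$ decreases to zero and $y_s\to0$. With $\gamma=\theta'(0)>0$,

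$$\frac1{u_s}-\frac1{u_{s-1}}=\frac{1-\theta(y_s)}{u_s}\to\gamma,\qquad \frac1{|y_s|}-\frac1{u_s}=O(y_s^2).$$

So the increments of $\xi_s=1/|y_s|$ tend to $\gamma$.

Put $N=2^k$. In the variable $\xi=1/|y|$, the $k$th strip has length $\sim6N^{1/4}$ and its central part $|y+\varepsilon_k|\le\delta_k$ has length $\sim2N^{1/4}$. The gap before it has length $\sim N/2$. For large $k$, therefore:

- the run makes $\nu\ge c_1N$ consecutive steps in that gap;
- it then makes $O(N^{1/4})$ steps in the strip;
- at least one of the latter falls in the central part.

Here and below the constants are positive and independent of $k$.

*The second coordinate.* If $z_s\ge0$, then $v_s\le1$ by (6) and (8). If $z_s<0$, then $v_s<v_{s-1}$. Hence $v_s\le C_0=\max(1,v_0)$. By (8), $z_s<4$, and $\omega'(-z_s)\le C_0$ whenever $z_s\le-2$. So the run is bounded.

In a gap, (8) reads $\kappa'(z_s)=-v_s$. There we have

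$$z_s<0,\qquad v_s=\omega'(|z_s|)=v_{s-1}\theta(z_s),$$

so $v_s$ and $|z_s|$ decrease. Consider the last of the $\nu$ steps. If $|z_s|\ge\nu^{-1/2}$ at this step, then

$$v_s\le C_0\,\theta(-\nu^{-1/2})^\nu\le C_0e^{-\gamma\sqrt\nu/2}.$$

Otherwise $v_s\le\omega'(\nu^{-1/2})\le3e^{-\sqrt\nu}$. In both cases the run enters the $k$th strip with $v\le\exp(-c_2N^{1/2})$. In particular, $x_s\to0$ along the last steps of the gaps.

This finishes the proof if $a=0$. Let $a>0$, fix $0<c<\min(a,1)$, and suppose that $z_s\le c$ at all steps in the $k$th strip. Each of these steps multiplies $v$ by at most $\theta(c)$. For large $k$ we then have, throughout the strip,

$$v_s\le\exp\bigl(-c_2N^{1/2}+c_3N^{1/4}\bigr)<\exp(-N^{1/3})=h_k.$$

At a central step, however, convexity and (7) give

$$v_s=-f_z(y_s,z_s)\ge-f_z(y_s,c)=h_k.$$

This is a contradiction. So every sufficiently late strip contains a step with $z_s>c$. ∎

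$\boxed{\mathbf{5.}}$ We turn to Theorem 2 and assume its hypotheses throughout this section. The constraints will be sorted by the order of magnitude of their multipliers and treated one rank at a time.

Put $g^0=f$. For $I\subset\{0,\dots,m\}$, let $W(I)$ be the subspace of vectors $h$ such that $g^i(x+th)=g^i(x)$ for all $x$, $t$ and $i\in I$. A finite convex function that is constant on one line is bounded above, and hence constant, on each parallel line. Therefore $\mathbf B_3$ gives

$$g^i\text{ is constant on }[x,x']\text{ for all }i\in I\quad\Longrightarrow\quad x'-x\in W(I). \tag{9}$$

If $a>0$, let $K=\emptyset$. If $a=0$, the limit points of $x_s$ lie in $X_*$, and we let $K$ be the set of $i\ge1$ for which $g^i\equiv0$ on $X_*$. Put $J=\{1,\dots,m\}\setminus K$.

A *state* is given by a subsequence on which $x_s\to x$, $p_s\to p$, and all ratios $p^i_s/p^l_s$ converge in $[0,\infty]$. Put

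$$G_0=\{0\}\cup K\cup\{i:\ p^i>0\}.$$

Divide the remaining indices into classes, two indices being in the same class if their ratio has a finite positive limit. Number the classes $G_1,G_2,\dots$ from larger multipliers to smaller, and put $W_j=W(G_0\cup\dots\cup G_j)$.

A class $G_j$, $j\geq1$, is *balanced at level* $\lambda$ if $g^i(x)=\lambda$ for all $i\in G_j$. By Lemma 1, $g^i(x)=0$ for $i\in G_0\setminus\{0\}$, and we regard $G_0$ as balanced at level $0$. If $a=0$, complementary slackness gives $G_0=\{0\}\cup K$.

**Lemma 3.** *Consider a state with point $x$.*

*a) For $j\ge1$, the point $x$ minimizes $\sum_{i\in G_j}w^ig^i$ on $Q\cap(x+W_{j-1})$, where $w^i=\lim p^i_s/\sum_{l\in G_j}p^l_s>0$.*

*b) Let $G_j$, $j\ge1$, be balanced at level $\lambda$. If $x'\in Q\cap(x+W_{j-1})$ and $g^i(x')\le\lambda$ for all $i\in G_j$, then $x'-x\in W_j$.*

*c) If $x$ and $x'$ belong to $X_*$, then $x'-x\in W_0$.*

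*d) Let a second state, with point $x'$, have the same classes $G_0,\dots,G_j$, and let these be balanced in both states. Then $x'-x\in W_j$.*

**Proof.** a) Let $h\in W_{j-1}$, $x+h\in Q$ and $0<t<1$. Each linear inequality defining $Q$ either is not tightened by the shift $h$ or is strict at $x+th$. So $x_s+th\in Q$ for large $s$ in the subsequence. In the inequality $L(x_s+th,p_s)\ge L(x_s,p_s)$, the terms from $G_0,\dots,G_{j-1}$ cancel. Divide by $\sum_{l\in G_j}p^l_s$, let $s\to\infty$, and then let $t\to1$.

b) On $[x,x']$ each $g^i$, $i\in G_j$, is at most $\lambda$ by convexity. Their weighted mean is at least $\lambda$ by a). Hence they are all constant there, and (9) applies.

We prove c) together with the case $j=0$ of d). If $a=0$, both points lie in the convex set $X_*$, on which the functions from $G_0$ are constant. Let $a>0$. After interchanging the states in d) if necessary, we have $f(x')\le f(x)$, and $g^i(x')\le0$ whenever $p^i>0$. These inequalities hold on all of $[x,x']$. On that segment $L(\cdot,p)\ge L(x,p)=f(x)$, so they are equalities. In both cases (9) applies.

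The rest of d) follows by induction on $j$, applying b) to the state in which $G_j$ has the larger level. ∎

By d), the level of $G_j$ in a state where $G_0,\dots,G_j$ are balanced depends only on these classes. **Such levels form a finite set**, which we denote by $F$.

A *transition* is a pair of states obtained along $s$ and $s+1$ from a single subsequence, on which the limits $r^i=\lim p^i_{s+1}/p^i_s\in[0,\infty]$ also exist. Primes refer to the second state. By Lemma 1, $G_0'=G_0$ and $g^i(x')\le a$. From (2),

$$r^i=\theta(g^i(x'))\ \text{ if } g^i(x')<a,\qquad r^i\ge\theta(a-0)\ \text{ if } g^i(x')=a. \tag{10}$$

Thus all $r^i$ are positive, and

$$g^l(x')<g^i(x')\quad\Longrightarrow\quad r^l<\infty\ \text{ and }\ r^l<r^i. \tag{11}$$

For each $s$, assign the *ranks* $1,\dots,|J|$ to the indices of $J$ in order of nonincreasing $p^i_s$. In a state, the sets $G_0\cap J,G_1,G_2,\dots$ eventually occupy consecutive ranks in this order. Let $\sigma_k(s)$ be the sum of the $p_s^i$ over the ranks $\ge k$, and put

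$$D_k(s)=\frac1{\sigma_k(s)}\sum_{\operatorname{rank}i\,\ge\,k}p^i_s\,g^i(x_s).$$

**Lemma 4.** *For $k=0,\dots,|J|$ the following assertion $\mathrm P_k$ holds: in every state, each class containing one of the ranks $1,\dots,k$ is balanced at a level less than $a$.*

**Proof.** The assertion $\mathrm P_0$ is empty. Assume $\mathrm P_{k-1}$ and consider a transition.

*Step 1: the upper classes do not change.* Let $U$ be the union of $G_0$ and the classes containing ranks less than $k$ in the first state. Define $U'$ likewise for the second state. We claim that $U=U'$, with the same division into classes.

This is clear for $k=1$. For $k>1$, let $b_s$ be the multiplier of rank $k-1$. By $\mathrm P_{k-1}$ and (10), $r^i<\infty$ for $i\in U'\cap J$, so $b_{s+1}=O(b_s)$. All $r^i$ are positive, so also $b_s=O(b_{s+1})$. An index $i\in J$ lies in $U$ exactly when $p^i_s/b_s$ stays away from zero, and similarly for $U'$. Hence $r^i>0$ gives $U\subset U'$, and finiteness of $r^i$ on $U'\cap J$ gives $U'\subset U$. Ratios within $U\cap J$ change by finite positive factors, which proves the claim. By Lemma 3d),

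$$x'-x\in W(U). \tag{12}$$

This step is also valid for $k=|J|+1$.

*Step 2: monotonicity.* Let $D$ and $D'$ be the limits of $D_k(s)$ and $D_k(s+1)$ along the transition. We show that $D'\ge D$, and that in case of equality the class of rank $k$ in the second state is balanced at the level $D'\in F$.

If rank $k$ falls in $U$, it falls in the last class of $U$. Then $D$ and $D'$ both equal the level of that class, which is less than $a$.

Otherwise the ranks $\ge k$ are occupied at both times by $R=J\setminus U$. Let $w$ and $w'$ be the limits of the multipliers on $R$, normalized to have sum one. Their supports are the classes of rank $k$ in the two states. Put $\gamma^i=g^i(x')$. By (12) and Lemma 3a),

$$D=\sum_{i\in R}w^ig^i(x)\le\sum_{i\in R}w^i\gamma^i. \tag{13}$$

If $\gamma^i>\gamma^l$, then $w'^lw^i=(r^l/r^i)\,w'^iw^l$. As in the proof of Chebyshev's sum inequality, we obtain

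$$D'-\sum_{i\in R}w^i\gamma^i=\sum_{i,l\in R}w'^iw^l(\gamma^i-\gamma^l)=\sum_{\gamma^i>\gamma^l}\Bigl(1-\frac{r^l}{r^i}\Bigr)w'^iw^l(\gamma^i-\gamma^l). \tag{14}$$

By (11) all terms on the right are nonnegative, so $D'\ge D$.

Suppose that the support of $w'$ is not balanced. Then it contains $i$ and $l$ with $\gamma^i>\gamma^l$. Since $r^l<\infty$ and $\sigma_k(s+1)/\sigma_k(s)$ stays away from zero, $w'^l>0$ implies $w^l>0$. Hence (14) is positive and $D'>D$. So in case of equality this class is balanced. The preceding classes are balanced too, and therefore $D'\in F$.

*Step 3: $D_k(s)$ converges.* The sequence is bounded. If it does not converge, choose $c\notin F$ strictly between its lower and upper limits. Then $D_k(s)\ge c>D_k(s+1)$ for infinitely many $s$. A transition extracted from these $s$ has $D\ge c\ge D'$. Step 2 gives $D=D'=c\in F$, a contradiction.

Let $\lambda_k=\lim D_k(s)$. Every state is the second state of some transition, and now $D=D'$ in all transitions. By Step 2, the class of rank $k$ is balanced at the level $\lambda_k$ in every state.

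*Step 4: $\lambda_k<a$.* By Lemma 1, $\lambda_k\le a$. Suppose that $\lambda_k=a$. Then rank $k$ never falls in $U$, and (13) shows that $\gamma^i=a$ on the support of $w$ in every transition. By (10),

$$\liminf_{s\to\infty}\frac{\sigma_k(s+1)}{\sigma_k(s)}\ge\theta(a-0). \tag{15}$$

If $a>0$, the right side exceeds $1$, contrary to the boundedness of $p_s$.

Let $a=0$. By the definition of $K$ and convexity, there is $\hat x\in X_*$ with $g^i(\hat x)<0$ for all $i\in J$. Lemma 3a) and c), applied with $j=1$ and the point $\hat x$, give $\lambda_1<0$. Hence $k>1$. By Step 1 the class $G_1$ is the same in both states of any transition, and by (10) all its indices have $r^i=\theta(\lambda_1)$. Consequently

$$\sigma_1(s+1)/\sigma_1(s)\to\theta(\lambda_1)<1.$$

Together with (15) this gives $\sigma_k(s)/\sigma_1(s)\to\infty$, although $\sigma_k\le\sigma_1$. This contradiction proves $\mathrm P_k$. ∎

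**Proof of Theorem 2.** By Lemma 4, all classes in all states are balanced. By Lemma 3d), the bounded sequence $g(x_s)$ has finitely many limit points. Formula (12) with $k=|J|+1$ gives $g(x_{s+1})-g(x_s)\to0$. Hence $g(x_s)$ converges to a vector $\bar g$.

If $\bar g^i>0$, then $p^i_s$ grows at least geometrically, which is impossible. So $\bar g\le0$, and by Lemma 1 all limit points are Kuhn–Tucker points.

It remains to identify the limit. For $i\in J$ we have $\bar g^i<a$, so $p^i_{s+1}/p^i_s\to\theta(\bar g^i)$. Thus $\bar g^l<\bar g^i$ with $i,l\in J$ implies $p^l_s/p^i_s\to0$. In every state, therefore, the levels of $G_0,G_1,\dots$ are nonincreasing.

Fix a state with point $x$, and let $x'\in X_*$. If $x'-x\in W(\{0,\dots,m\})$, then $g(x')=\bar g$. Otherwise let $j$ be the first index with $x'-x\notin W_j$. By Lemma 3c), $j\ge1$. Let $\lambda$ be the level of $G_j$, and let $\nu$ be the number of constraints in the preceding classes.

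These $\nu$ constraints have the same values at $x$ and $x'$. Their values, together with $\lambda$, are the $\nu+1$ largest components of $\bar g$. By Lemma 3b), $g^i(x')>\lambda$ for some $i\in G_j$. So each of the $\nu+1$ largest components of $g(x')$ is at least the corresponding component of $\bar g$, and one of them is strictly larger. This proves the lexicographic characterization.

If $W(\{0,\dots,m\})=\{0\}$, the same argument shows that $x$ is the only lexicographic minimizer in $X_*$. All limit points of $x_s$ then coincide with it. ∎

$\boxed{\mathbf{6.}}$ **Proof of Theorem 3.** a) As in Lemma 1, $x_s$ minimizes $L(\cdot,p_s)$ and $p_s$ is bounded; that part of the proof does not use constancy of the penalty parameter. If $|g^i(x_s)|\le C$ for all $s$, then

$$\tau_sg^i(x_s)=\ln p^i_s-\ln p^i_{s-1}\le C'+Ct_{s-1}.$$

Hence all limit points are feasible. If $g^i(x_s)$ has a negative limit on a subsequence, then $p^i_s=p^i_{s-1}e^{\tau_sg^i(x_s)}\to0$ on it, because $\tau_s\to\infty$. This gives complementary slackness.

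b) There are $M\ge1$ and an infinite set $S$ of indices $s\ge2$ with $\tau_s\le Mt_{s-1}$. Put $c=1/(2M)$ and take $b=1$ in §4. We first prescribe the run, with $p_s=(u_s,v_s)$, and then fit the function (5) to it.

Define $u_s>0$ by $u_s=u_{s-1}e^{-\tau_su_s}$, and let $y_s=-u_s$. Then $u_s$ decreases to zero, and

$$1/u_s\le1/u_0+t_s,\qquad u_{s-1}-u_s\ge\tau u_s^2.$$

Either $u_{s+1}\le u_s/2$ or $u_s-u_{s+1}\ge\tau u_s^2/4$. So for large $s$, both neighbors of $y_s$ are at distance at least $\tau u_s^2/4$ from it. Put $\delta(s)=\tau u_s^2/30$. For large $s$ the strips $|y-y_s|\le3\delta(s)$ are disjoint, lie in $y<0$, and each contains only one term of the sequence. For $s\in S$ we also have $\delta(s)\ge c't_{s-1}^{-2}$ with a constant $c'>0$.

At special steps $s_1<s_2<\cdots$, to be chosen from $S$, put $z_s=c$. At every other step let $z_s$ be the unique root of

$$\kappa'(z)+v_{s-1}e^{\tau_sz}=0.$$

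This root is less than $-1$. In both cases put $v_s=v_{s-1}e^{\tau_sz_s}$.

Suppose that $s_1,\dots,s_{k-1}$ have been chosen. If a later $s\in S$ is taken as $s_k$, then

$$v_s\le C_k\exp(-t_{s-1}+c\tau_s)\le C_ke^{-t_{s-1}/2},$$

where $C_k$ does not depend on $s$. We can therefore take $s_k$ so large that the numbers

$$\varepsilon_k=u_{s_k},\qquad\delta_k=\delta(s_k),\qquad h_k=v_{s_k}$$

satisfy $\delta_k\le2^{-k}/20$ and $h_k\le\delta_k^{k+2}$. Lemma 2 then yields a smooth convex $f$, and the origin solves (3).

The equations (8) hold at the special steps by (7) and the vanishing of $\partial\Lambda_k/\partial y$ at $y=-\varepsilon_k$. They hold at the other steps because those lie outside all strips. By strict convexity of $H$, the prescribed sequence is the run of the method. It is bounded because $v_s$ is bounded, and $x_{s_k}\to(0,c)\notin X$. ∎

$\boxed{\mathbf{7.}}$ For unbounded $Q$, boundedness of the run is a hypothesis of Theorem 2, and we have not removed it in general. It is automatic for linear programs with $Q=E_n$, provided that the $x_s$ exist and the gradients of the $g^i$ span $E_n$.

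Indeed, for $s\ge2$ we have $\sum_i\Delta^i_s\nabla g^i=0$, and $\Delta_s^i$ has the sign of $g^i(x_s)$. Let $h$ be a recession direction of the closed polyhedron determined by the signs of the $g^i(x_s)$. All terms $\Delta^i_s\langle\nabla g^i,h\rangle$ are nonnegative, so $\langle\nabla g^i,h\rangle=0$ for every $i$, and $h=0$. There are finitely many such polyhedra, so the run is bounded. Under $\mathbf B_2$, Theorem 2 thus extends the convergence assertion of [10] to the whole class $\mathbf B_1$.

Theorem 2 gives no rate of convergence, and it does not assert convergence of $p_s$ when the Kuhn–Tucker vector is not unique. The example of Theorem 1 violates strict complementarity and the second-order conditions, so it is consistent with the local results of [1] and [5].
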